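# Maximizing a monotone submodular function minus a modular function with a noisy oracle and few exact queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A noisy version $F$ of a submodular function $f$ is used when exact evaluation is expensive. On a ground set $G$ of size $n$, however, adversarial noise well above $n^{-1/2}$ rules out every constant approximation with polynomially many queries to $F$. Without $F$, nearly $n$ exact queries are needed. We show that the two oracles together are much stronger than either one. Let $f$ be normalized, monotone and submodular, let $c$ be non-negative and modular, and let $F$ be any fixed $\varepsilon$-multiplicative noise version of $f$. For every matroid constraint and fixed $\delta>0$, we give a randomized polynomial-time algorithm for maximizing $f-c$ with expected bicriteria ratio $(1-e^{-1}-\delta,1)$ that asks for only $O((1+\varepsilon n)\log n)$ exact marginal gains. Under a cardinality constraint $k$, $\tilde O(1+\varepsilon^2n^2/k)$ exact function values suffice, at an extra additive loss $\delta k\,c(G)/n$. For algorithms with polynomially many noisy queries and $\varepsilon^2n=\omega(\log n)$, both bounds are optimal up to logarithmic factors when $k$ is a small constant fraction of $n$. In the same range, deterministic algorithms need $\Omega(n/\log n)$ exact values.

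**Keywords** Submodular minus modular · Multiplicative noise · Exact queries · Bicriteria algorithm · Matroid constraint

## 1 Introduction

Submodular functions describe benefits with diminishing returns. Let $G$ be a ground set of size $n\ge2$. For a set function $h$, write $h_S(A)=h(S\cup A)-h(S)$ and $h_S(i)=h_S(\{i\})$. A function $f:2^G\to\mathbb R$ is *submodular* if $f_S(i)\ge f_X(i)$ whenever $S\subseteq X$ and $i\notin X$. It is *monotone* if all its marginal gains are non-negative, and *normalized* if $f(\emptyset)=0$. Throughout, $f$ has these three properties. We identify a vector $u\in\mathbb R^G$ with the modular function $u(A)=\sum_{i\in A}u(i)$.

In team formation and influence maximization, a benefit $f$ is weighed against an explicitly given modular cost $c\ge0$. Since $f-c$ can be negative, bicriteria guarantees are used. A random feasible set $S'$ is $(\alpha,\beta)$-*bicriteria approximate* if
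$$\mathbb E[f(S')-c(S')]\ge\alpha f(O)-\beta c(O)$$
for every feasible set $O$, and in particular for an optimal one.

Evaluating $f$ may require a long simulation or an experiment. For this reason Gong et al. (2023) replaced $f$ by a cheap function $F$ satisfying
$$(1-\varepsilon)f(S)\le F(S)\le(1+\varepsilon)f(S)\qquad\text{for all }S\subseteq G .$$
The function $F$ need not be monotone or submodular. Their guarantees deteriorate once $\varepsilon$ exceeds the reciprocal of the rank. Some restriction on the noise is unavoidable: for $\varepsilon=n^{-b}$ with $0<b<1/2$, polynomially many queries to $F$ give no constant ratio (Horel and Singer 2016). Abandoning $F$ is also costly, because a constant ratio then needs nearly $n$ exact queries (Li et al. 2022; Peng and Rubinstein 2025).

An expensive function can still be evaluated occasionally, and the purpose of $F$ is to save such evaluations. We therefore ask *how many exact queries are still needed when $F$ is available*.

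An *exact marginal query* returns $f_S(i)$, which is the information that greedy algorithms use. An *exact value query* returns $f(S)$, and two of these simulate a marginal query. Our algorithms know $\varepsilon\in(0,1)$, may make polynomially many *noisy queries* to $F$, and may query infeasible sets. The function $F$ is arbitrary, but it is fixed before the algorithm tosses its coins. Running times count real arithmetic operations, random draws and oracle calls.

**Our contribution** Fix $\delta>0$. The notation $\tilde O$ hides powers of $\log n$.

1. Under any matroid constraint, and hence also without constraints, $O((1+\varepsilon n)\log n)$ exact marginal queries give the ratio $(1-e^{-1}-\delta,1)$ in polynomial time (Theorem 1). The number of exact queries is sublinear whenever $\varepsilon=o(1/\log n)$. The ratio depends on neither the noise nor the rank. The constant $1-e^{-1}$ is the best possible with polynomially many queries, even without noise (Nemhauser and Wolsey 1978).
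2. Under a cardinality constraint $k$, $\tilde O(1+\varepsilon^2n^2/k)$ exact value queries give the same ratio, up to an additive loss $\delta k\,c(G)/n$ (Theorem 2).
3. Let $c=0$, let $k$ be at most a small constant fraction of $n$, and suppose that $\mu=\min\{\varepsilon k,\varepsilon^2n\}=\omega(\log n)$. With polynomially many noisy queries, a constant ratio needs $\Omega(\varepsilon n)$ exact marginals or $\Omega(\mu/\log n)$ exact values. If $\varepsilon^2k=\omega(\log n)$, a deterministic algorithm needs $\Omega(k/\log n)$ exact values (Theorem 3).

For example, take $c=0$, $k=\lfloor n/40\rfloor$ and $\varepsilon=n^{-b}$ with $0<b<1/2$. Up to logarithmic factors, polynomial-time algorithms with ratio $0.63$ need the following numbers of exact queries.

| Algorithm and access | Exact queries |
|---|---|
| Randomized, exact values, no $F$ (Li et al. 2022) | $n$ |
| Deterministic, exact values and $F$ | $n$ |
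| Randomized, exact marginals and $F$ | $n^{1-b}$ |
| Randomized, exact values and $F$ | $n^{1-2b}$ |

The main idea is to spend the exact queries on *increasing the error* $f-F$. We inspect random elements, and add to an auxiliary set those whose gain is underestimated by a smoothed version of $F$. The error is bounded, so it cannot keep increasing. Thus, at most steps, $F$ underestimates very little even on the elements that were never inspected, and their gains can be read from the cheap oracle. The auxiliary set is not part of the solution, so it need not be feasible and its cost is never paid.

## 2 Related work

We begin with results for an exact oracle.

**The cardinality constraint** Harshaw et al. (2019) obtained the ratio $(1-e^{-1},1)$ by a distorted greedy algorithm. For $c=0$, Li et al. (2022) reached $1-e^{-1}-\delta$ deterministically with $O(n/\delta)$ queries, and proved a lower bound of $\Omega(n/\log n)$ when $k$ is a constant fraction of $n$. Peng and Rubinstein (2025) improved the known lower bound $\Omega(n/k)$ for constant ratios to $\tilde\Omega(n)$.

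**The matroid constraint** Sviridenko et al. (2017) obtained $(1-e^{-1},1)$ up to a small additive error. Feldman (2021) simplified their method by giving $f$ a weight that changes with time. Nikolakaki et al. (2021) gave a fast greedy algorithm with ratio $(\frac12,1)$.

**Noisy oracles** Gong et al. (2023) obtained the ratio $\big(\frac{1-\varepsilon}{1+\varepsilon+2\varepsilon k}(1-e^{-1}),1\big)$ for the cardinality constraint and $\big(\frac{1-\varepsilon}{2+2\varepsilon+4\varepsilon r},1\big)$ for matroids of rank $r$. They also studied an online problem, which we do not consider. Deng et al. (2024) adapted these methods to procurement auctions. For $c=0$ and additive oracle error $\xi$, Aggarwal (2026) obtained $1-e^{-1}-\delta$ over matroids with loss $O(r\xi)$. Random noise is more benign than adversarial noise (Hassidim and Singer 2017; Bhawalkar et al. 2025). These works use a single oracle.

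**Two oracles** Cheap and exact oracles have been combined for sorting (Bai and Coester 2023) and for matroid bases (Eberle et al. 2024). Their bounds depend on how many comparisons, or how many elements of a predicted basis, are wrong. In our setting every answer of $F$ may be wrong, and polynomially many queries to $F$ alone may reveal nothing about the solution. We know of no earlier sublinear bound for submodular maximization in this setting.

**Techniques** Smoothing a noisy function over random sets was used by Hassidim and Singer (2017). Steering a bounded martingale by local choices appears in tampering attacks (Austrin et al. 2014; Etesami et al. 2020). Our outer algorithm combines the distortion of Feldman (2021) with the perturbed leader of Kalai and Vempala (2005), using scales in the spirit of Bubeck et al. (2019). It absorbs relative errors by scaling the cost, as Gong et al. (2023) do. The lower bounds adapt the hidden-set instances of Horel and Singer (2016), transcript counting as in Li et al. (2022), and the mistake-bounded answering of Hardt and Rothblum (2010).

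## 3 The bicriteria algorithm with the matroid constraint and exact marginals

This section treats the problem
$$\max_{S\subseteq G}\ f(S)-c(S)\qquad\text{s.t. } S\in\mathscr F,$$
where $(G,\mathscr F)$ is a matroid given by an independence oracle. Fix $0<\delta\le1/100$ and a number $M\ge\max_i f(\{i\})$. We use the following rounding result.

**Lemma 1** (Calinescu et al. 2011; Chekuri et al. 2010) *Let $z$ be a given convex combination of indicator vectors of independent sets. In polynomial time, and without evaluating $f$, one can sample $S'\in\mathscr F$ with $\Pr[i\in S']=z(i)$ for all $i$ and $\mathbb Ef(S')\ge\mathbb Ef(R)$. Here $R$ contains each $i$ independently with probability $z(i)$.*

Our first task is to find a substitute for the vector of marginal gains. For $S\subseteq G$, $y\in[0,1]^G$ and $u\in\mathbb R_{\ge0}^G$, define
$$D_S(y)=\sum_i y(i)f_S(i),\qquad \operatorname{gap}_S(u)=\max_{A\in\mathscr F}\{(1-\delta)f_S(A)-u(A)\}\ge0,$$
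$$\operatorname{loss}_{S,y}(u)=\langle y,u\rangle+\operatorname{gap}_S(u).$$
The first term of the loss penalizes overestimates in the direction $y$. The second penalizes underestimates on any feasible set. The true marginal vector has loss $D_S(y)$. We shall need only a random vector $u$ with
$$\mathbb E\operatorname{loss}_{S,y}(u)\le\mathbb E\big[(1+\delta)D_S(y)+\delta f(S)\big]+\delta M. \tag{1}$$

Algorithm 1 finds such a vector. A *reference step* picks a uniformly random $i\in G$ and keeps it with probability $y(i)/2$. Let $B_j$ be the set of elements kept in $j$ independent reference steps. We write $w^+=\max\{w,0\}$.

---

**Algorithm 1** Estimating all gains from few exact marginals

**Input:** Set $S$ and vector $y\in[0,1]^G$
**Output:** Vector $u\ge0$

1. Set $m:=\lceil4\varepsilon n/\delta\rceil$, $p:=m/n$ and $X_0:=S$.
2. If $p>\delta$, query all $n$ marginals and **return** $u(i):=f_S(i)$.
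3. **For** $t=1,\dots,m$:
   - For each $i\in G$, let $w_t(i)$ be the mean of $\lceil4n^2/\delta\rceil^2$ independent samples of $F_{X_{t-1}\cup B_{m-t}}(i)$.
   - Draw $i_t\in G$ uniformly and query $f_{X_{t-1}}(i_t)$.
   - If $(1-\delta)f_{X_{t-1}}(i_t)>w_t(i_t)$, set $X_t:=X_{t-1}\cup\{i_t\}$. Otherwise set $X_t:=X_{t-1}$.
4. **Return** $u:=\frac1m\sum_{t=1}^m w_t^+$.

---

**Lemma 2** *For all $S$ and $y$, Algorithm 1 makes $O(\delta^{-2}(1+\varepsilon n))$ exact marginal queries, and its output satisfies (1).*

*Proof* If $p>\delta$, the algorithm makes $n<m/\delta$ queries and the loss is $D_S(y)$. Suppose that $p\le\delta$, so that it makes $m$ queries. Since $\varepsilon\le\delta p/4$, we have
$$4\varepsilon/p\le\delta\qquad\text{and}\qquad\delta-\varepsilon\ge p/2. \tag{2}$$

Define $\Phi_t(X)=\mathbb EF(X\cup B_{m-t})$ and the potential $Z_t=f(X_t)-\Phi_t(X_t)$. Each $i$ belongs to $B_m$ with probability at most $p\,y(i)/2$. By submodularity and the noise bound,
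$$-Z_0\le\varepsilon f(S)+(1+\varepsilon)\frac p2D_S(y),\qquad Z_m\le\varepsilon f(S)+\varepsilon f_S(X_m). \tag{3}$$

Next we bound the increase of the potential from below. Put
$$g_t(i)=f_{X_{t-1}}(i),\qquad r_t(i)=\big((1-\delta)g_t(i)-w_t(i)\big)^+,$$
and let $a_t(i)$ be the indicator of $r_t(i)>0$. The number $w_t(i)$ is an unbiased estimate of
$$\bar w_t(i)=\Phi_t(X_{t-1}\cup\{i\})-\Phi_t(X_{t-1}).$$
Each sample has absolute value at most $2nM$, so $\mathbb E|w_t(i)-\bar w_t(i)|\le\delta M/(2n)$.

Conditioning on one reference step gives
$$\Phi_{t-1}(X_{t-1})=\Phi_t(X_{t-1})+\frac1n\sum_i\frac{y(i)}2\bar w_t(i).$$
Therefore,
$$\mathbb E[Z_t-Z_{t-1}\mid X_{t-1},w_t]=\frac1n\sum_i\Big[a_t(i)\big(g_t(i)-\bar w_t(i)\big)+\frac{y(i)}2\bar w_t(i)\Big].$$
Replacing $\bar w_t$ by $w_t$ changes the expectation of the right side by at most $\delta M/(2n)$. In each coordinate we have $a_t(g_t-w_t)=r_t+\delta a_tg_t$. We also have $w_t\ge w_t^+-r_t$, because $g_t\ge0$. Hence, in each coordinate,
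$$a_t(g_t-w_t)+\frac y2w_t\ge\frac12\big(r_t+yw_t^+\big)+\delta a_tg_t .$$

The quantity $\frac1n\sum_ia_t(i)g_t(i)$ is the conditional expectation of $f(X_t)-f(X_{t-1})$. Summing over $t$ and writing $\bar r=\frac1m\sum_tr_t$, we obtain
$$\mathbb E[Z_m-Z_0]\ge\frac p2\,\mathbb E\big[\bar r(G)+\langle y,u\rangle\big]+\delta\,\mathbb Ef_S(X_m)-\frac p2\,\delta M.$$
Together with (2) and (3), this yields
$$\mathbb E\big[\langle y,u\rangle+\bar r(G)+f_S(X_m)\big]\le(1+\delta)D_S(y)+\delta f(S)+\delta M. \tag{4}$$

Finally, for every $A\subseteq G$ and every $t$, monotonicity and submodularity give
$$(1-\delta)f_S(A)\le f_S(X_m)+(1-\delta)g_t(A)\le f_S(X_m)+w_t^+(A)+r_t(G).$$
Averaging over $t$ shows that $\operatorname{gap}_S(u)\le f_S(X_m)+\bar r(G)$. Thus (4) implies (1). □

We can afford only a few calls to Algorithm 1. Moreover, each call controls overestimates only in a direction $y$ chosen *before* the call. Algorithm 2 therefore chooses its directions by online learning.

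For $\lambda\in\mathbb R^G_{\ge0}$, let $R(\lambda)$ contain each $i$ independently with probability $1-e^{-\lambda(i)}$, and put $\bar f(\lambda)=\mathbb Ef(R(\lambda))$. Differentiating gives
$$\partial_i\bar f(\lambda)=\mathbb Ef_{R(\lambda)}(i). \tag{5}$$
So $\bar f$ is non-decreasing, and its partial derivatives are non-increasing. Set
$$T=\lceil\delta^{-2}\ln(3n)\rceil,\qquad\gamma_t=(1+1/T)^{t-T-1},\qquad x=(1+\delta)e^\delta .$$
Let $\xi$ be a vector of independent exponential variables of mean $1$. Given vectors $u_1,\dots,u_t\ge0$, define
$$W_t(i)=\max_{0\le s\le M}\Big\{\sum_{j=1}^t\gamma_j\min\{u_j(i),s\}+\frac s\delta\big(\xi(i)-\ln n\big)\Big\}.$$
The expression in braces is piecewise linear in $s$, so its maximum is easy to compute. Let $I_t(\xi)$ be the maximum-weight independent set found by the greedy algorithm for the weights $W_{t-1}-txc$. The greedy algorithm scans the elements of positive weight in decreasing order and breaks ties by a fixed order.

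---

**Algorithm 2** The distorted bicriteria algorithm for $f-c$

**Input:** Vector $\lambda_0\ge0$, bound $M$, and a subroutine that maps $(S,y)$ to a vector $u\ge0$
**Output:** Vector $\lambda_T$

1. **For** $t=1,\dots,T$:
   - Let $y_t$ be the mean of the indicator vectors of $I_t(\xi)$ over $\lceil n/\delta\rceil^2$ fresh draws of $\xi$.
   - Set $\lambda_t:=\lambda_{t-1}+y_t/T$.
   - Draw $\lambda$ uniformly from the segment $[\lambda_{t-1},\lambda_t]$, and then draw $S_t\sim R(\lambda)$.
   - Call the subroutine on $(S_t,y_t)$ to obtain $u_t$.
2. **Return** $\lambda_T$.

---

Lemma 3 compares the chosen directions with a fixed independent set. Lemma 4 turns this comparison into the approximation ratio.

**Lemma 3** *For every $O\in\mathscr F$ and $s\in[0,M]^O$,*
$$\mathbb E\Big[\frac{e^\delta}T\sum_t\gamma_t\langle y_t,u_t\rangle-x\langle c,\lambda_T-\lambda_0\rangle\Big]\ge\mathbb E\Big[\frac1T\sum_t\gamma_t\sum_{i\in O}\min\{u_t(i),s(i)\}\Big]-\delta s(O)-xc(O)-2\delta M .$$

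*Proof* Fix any sequence $u_1,\dots,u_T$, and let $\xi$ be an independent draw. Define
$$\Psi_t=\mathbb E_\xi\max_{I\in\mathscr F}(W_t-txc)(I),\qquad\bar y_t(i)=\Pr_\xi[i\in I_t(\xi)],\qquad v_t=\min\{u_t,M\}.$$
Let $I_t^+(\xi)$ be the greedy set for the weights $W_t-txc$. Since $W_t\le W_{t-1}+\gamma_tv_t$, the optimality of $I_t$ gives
$$(W_t-txc)(I_t^+)\le\big(W_{t-1}-(t-1)xc\big)(I_t)-xc(I_t)+\gamma_tv_t(I_t^+). \tag{6}$$

The greedy algorithm selects $i$ exactly when its weight is positive and it is not spanned by the elements preceding it. A selected element therefore stays selected if its own weight increases and the other weights decrease. We have $W_{t-1}\le W_t$. Also, since $\gamma_t\min\{u_t(i),s\}\le s$, the value of $W_t(i)$ at $\xi(i)$ is at most the value of $W_{t-1}(i)$ at $\xi(i)+\delta$. Consequently,
$$i\in I_t^+(\xi)\quad\Longrightarrow\quad i\in I_t(\xi+\delta\mathbf 1_{\{i\}}).$$
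The density of $\xi(i)+\delta$ is at most $e^\delta$ times that of $\xi(i)$. Hence $\Pr[i\in I_t^+]\le e^\delta\bar y_t(i)$, and (6) gives
$$\Psi_t-\Psi_{t-1}\le\langle e^\delta\gamma_tv_t-xc,\ \bar y_t\rangle. \tag{7}$$
Since $\mathbb E(\xi(i)-\ln n)^+=1/n$, we have $\Psi_0\le M/\delta$. Choosing the set $O$ and the scales $s(i)$ gives
$$\Psi_T\ge\sum_t\gamma_t\sum_{i\in O}\min\{u_t(i),s(i)\}-\frac{\ln n}\delta s(O)-Txc(O).$$

These inequalities hold for every sequence, and so they hold for the one produced by the algorithm. Given the past, $y_t$ has mean $\bar y_t$ and $\mathbb E\|y_t-\bar y_t\|_1\le\delta/2$. Thus
$$\mathbb E\langle c,\bar y_t\rangle=\mathbb E\langle c,y_t\rangle,\qquad\mathbb E\langle v_t,\bar y_t\rangle\le\mathbb E\langle u_t,y_t\rangle+\delta M/2 .$$
Sum (7), take expectations, divide by $T$, and use $\max\{1,\ln n\}\le\delta^2T$. □

**Lemma 4** *Suppose that (1) holds for $(S_t,y_t,u_t)$ in every iteration of Algorithm 2. Then for every $O\in\mathscr F$,*
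$$\mathbb E\big[\bar f(\lambda_T)-\langle c,\lambda_T-\lambda_0\rangle\big]\ge(1-e^{-1}-5\delta)f(O)-c(O)-4\delta M.$$

*Proof* Order the elements of $O$, and let $b(i)\in[0,M]$ be the marginal gain of $i$ with respect to its predecessors. Then $b(O)=f(O)$, and $b(A)\le f(A)\le f(S_t)+f_{S_t}(A)$ for $A\subseteq O$. Take $s=(1-\delta)b$ and $A=\{i\in O:u_t(i)<s(i)\}$. We get
$$\sum_{i\in O}\min\{u_t(i),s(i)\}=u_t(A)+(1-\delta)\big(f(O)-b(A)\big)\ge(1-\delta)f(O)-f(S_t)-\operatorname{gap}_{S_t}(u_t). \tag{8}$$

Let $\phi_t=\mathbb E\bar f(\lambda_t)$. Integrating (5) along the segment gives $\mathbb ED_{S_t}(y_t)=T(\phi_t-\phi_{t-1})$. Monotonicity gives $\mathbb Ef(S_t)\le\phi_t$. Since the gap is non-negative and $1+\delta e^\delta\le x$, condition (1) implies
$$\mathbb E\big[e^\delta\langle y_t,u_t\rangle+\operatorname{gap}_{S_t}(u_t)+f(S_t)\big]\le x\big(T(\phi_t-\phi_{t-1})+\phi_t\big)+2\delta M. \tag{9}$$

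We have $\gamma_{t+1}=(1+1/T)\gamma_t$ and $\gamma_{T+1}=1$. Therefore,
$$\sum_t\gamma_t\Big(\phi_t-\phi_{t-1}+\frac{\phi_t}T\Big)=\phi_T-\gamma_1\phi_0\le\phi_T,\qquad\frac1T\sum_t\gamma_t=1-\gamma_1\ge1-e^{-1}-\delta .$$
Substituting (8) and (9) into Lemma 3 gives
$$x\big(\phi_T-\mathbb E\langle c,\lambda_T-\lambda_0\rangle\big)\ge(1-e^{-1}-3\delta)f(O)-xc(O)-4\delta M.$$
Divide by $x$ and use $1-2\delta\le1/x\le1$. □

**Theorem 1** *Let $0<\delta\le1/100$. For every matroid and every fixed $\varepsilon$-multiplicative noise version $F$ of $f$, a randomized algorithm returns $S'\in\mathscr F$ such that*
$$\mathbb E[f(S')-c(S')]\ge(1-e^{-1}-25\delta)f(O)-c(O)\qquad\text{for all }O\in\mathscr F.$$
*It runs in time polynomial in $n$ and $1/\delta$, and makes $O(\delta^{-4}(1+\varepsilon n)\log n)$ exact marginal queries.*

*Proof* First obtain numbers $\tilde f(i)\in[0.95f(\{i\}),\,1.05f(\{i\})]$. They come from $F$ if $\varepsilon\le1/20$, and otherwise from $n<20\varepsilon n$ exact queries. Call $i$ *useful* if $\{i\}\in\mathscr F$ and $c(i)\le0.7\tilde f(i)$.

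Let $O'$ be the useful part of $O$. Each $i\in O\setminus O'$ has $c(i)\ge0.665f(\{i\})$. By subadditivity,
$$\alpha f(O')-c(O')\ge\alpha f(O)-c(O)\qquad\text{for }0\le\alpha\le1-e^{-1}. \tag{10}$$
If no useful element has positive value, return $\emptyset$. Otherwise let $i^*$ maximize $\tilde f$ among useful elements, and put $M=\tilde f(i^*)/0.95$. Then $M$ bounds the value of every useful singleton, and
$$f(\{i^*\})-c(i^*)\ge(1/1.05-0.7)\tilde f(i^*)\ge M/5. \tag{11}$$

Restrict the matroid to the useful elements. Run Algorithm 2 with $\lambda_0=0$ and with Algorithm 1 as its subroutine, and round $\lambda_T$ by Lemma 1. Since $1-e^{-z}\le z$, Lemmas 2 and 4 and (10) show that the rounded set has expected profit at least
$$(1-e^{-1}-5\delta)f(O)-c(O)-4\delta M .$$
Return this set with probability $1-20\delta$, and return $\{i^*\}$ otherwise. By (11), the second outcome contributes at least $4\delta M$, which cancels the additive error. The query bound follows because Algorithm 1 is called $T$ times. □

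## 4 The bicriteria algorithm with the cardinality constraint and exact values

We now turn to the problem
$$\max_{S\subseteq G}\ f(S)-c(S)\qquad\text{s.t. }|S|\le k,$$
where $1\le k\le n$. A value query can test a whole group of elements at once. Elements with large gains make such tests inaccurate, so we identify them and set them aside, one scale at a time.

Until the proof of Theorem 2, which justifies this normalization, we replace the noise assumption by
$$0\le f,F\le1,\qquad|f-F|\le\varepsilon,\qquad\varepsilon\ge1/n. \tag{12}$$
Put $K=\lceil100\,\delta^{-1}\ln(3n)\rceil$. We do not optimize powers of $K$. For $0<q\le1$, we measure errors by the norm
$$\|v\|_{(q)}=\min_{v=a+b}\big\{q^{-1/2}\|a\|_2+\|b\|_1\big\}=\max\big\{\langle v,z\rangle:\|z\|_\infty\le1,\ \|z\|_2^2\le1/q\big\}.$$
The equality is the standard duality between the infimal convolution of two norms and the intersection of their dual balls. This norm is monotone in the absolute values of the coordinates, and $\|v\|_{(q/2)}\le\sqrt2\|v\|_{(q)}$.

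In Algorithm 3, a *group* contains each element of $C$ independently with probability $q$, and $B_j$ now denotes the union of $j$ independent groups. To *estimate* an expected difference of two values of $F$, we average $\lceil nm/\varepsilon\rceil^2$ samples. The expected absolute error is then at most $\zeta=\varepsilon/(nm)$.

---

**Algorithm 3** Estimating gains by comparing groups

**Input:** Sets $X_0,C\subseteq G$, probability $q$, and positive integers $m\le2^K$ and $N$
**Output:** Vector $w\in\mathbb R^C$ and set $X'$

1. **For** $t=1,\dots,m$:
   - For each $i\in C$, let $w_t(i)$ be an estimate of $\mathbb EF_{X_{t-1}\cup B_{m-t+1}}(i)$.
   - If $t=m$, leave the loop.
   - Draw independent groups $A,A'$. For $h\in\{f,F\}$, write $\Delta h(B)=h(X_{t-1}\cup A\cup B)-h(X_{t-1}\cup A'\cup B)$.
   - Let $\hat Y_t$ be the mean of $\Delta f$ over $N$ independent copies of $B_{m-t}$, minus an estimate of $\mathbb E\Delta F(B_{m-t})$.
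   - If $\hat Y_t\ge0$, set $X_t:=X_{t-1}\cup A$. Otherwise set $X_t:=X_{t-1}\cup A'$.
2. **Return** $w:=\frac1m\sum_tw_t$ and $X':=X_{m-1}\cup B_{Km}$, using fresh groups.

---

Algorithm 3 makes $2N(m-1)$ exact value queries. For $i\in C$, define
$$g(i)=f_{X_0}(i),\qquad g'(i)=\frac1m\sum_{t=1}^m\mathbb E_Bf_{X_{t-1}\cup B_{m-t+1}}(i),$$
where $\mathbb E_B$ averages over fresh groups only. By submodularity,
$$\mathbb E_Bf_{X_{m-1}\cup B_m}(i)\le g'(i)\le g(i). \tag{13}$$

**Lemma 5** *Algorithm 3 satisfies*
$$\mathbb E\|w-g'\|_{(q)}\le\frac{8K\varepsilon}{mq}+\frac{4K}{\sqrt N}\|g\|_{(q)},$$
*and the last term can be omitted if $m=1$. With probability at least $1-n2^{-K}$, we also have $f_{X'}(i)\le2g'(i)$ for all $i\in C$.*

*Proof* Let $\Xi_t(X)=\mathbb E(f-F)(X\cup B_{m-t})$, so that $|\Xi_t|\le\varepsilon$. In step $t$, put
$$\varphi(A)=\Xi_t(X_{t-1}\cup A),\qquad Y_t=\varphi(A)-\varphi(A').$$
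For the analysis only, complete step $m$ with $\hat Y_m=Y_m$.

The algorithm picks the group with the smaller value of $\varphi$ only if $|\hat Y_t-Y_t|\ge|Y_t|$. Hence
$$\Xi_t(X_t)\ge\frac{\varphi(A)+\varphi(A')}2+\frac{|Y_t|}2-|\hat Y_t-Y_t|.$$
The first term on the right has conditional mean $\Xi_{t-1}(X_{t-1})$. Summing gives
$$\sum_{t=1}^m\mathbb E|Y_t|\le4\varepsilon+2\sum_{t<m}\mathbb E|\hat Y_t-Y_t|. \tag{14}$$

We next bound the sampling error. Condition on $X_{t-1}$, on $B$, on $A\cap A'$ and on $U=A\triangle A'$. The elements of $U$ are divided between $A$ and $A'$ by independent fair coins. By symmetry $\Delta f(B)$ has mean zero, and changing the coin of $i$ changes it by at most $2g(i)$. The Efron–Stein inequality (Boucheron et al. 2013) bounds its second moment by $\|g|_U\|_2^2$.

Given $U$, the mean of $N$ samples therefore has expected absolute error at most $\|g|_U\|_2/\sqrt N$. Each element lies in $U$ with probability at most $2q$. So any decomposition $g=a+b$ gives $\mathbb E\|g|_U\|_2\le\sqrt{2q}\,\|a\|_2+2q\|b\|_1$. It follows that
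$$\mathbb E|\hat Y_t-Y_t|\le\frac{2q}{\sqrt N}\|g\|_{(q)}+\zeta. \tag{15}$$

Now condition only on $X_{t-1}$, and let
$$d_t(i)=\mathbb E[\varphi(A\cup\{i\})-\varphi(A)]=\mathbb E_Bf_{X_{t-1}\cup B_{m-t+1}}(i)-\mathbb E_BF_{X_{t-1}\cup B_{m-t+1}}(i).$$
Take $z$ with $\|z\|_\infty\le1$ and $\|z\|_2^2\le1/q$, and put $Z=\sum_{i\in C}z(i)(\mathbf 1[i\in A]-q)$. Since $\mathbb E[\varphi(A)\mathbf 1[i\in A]]=q\,\mathbb E\varphi(A\cup\{i\})$, we have
$$q\langle d_t,z\rangle=\mathbb E[(\varphi-\mathbb E\varphi)Z]\le K\,\mathbb E|\varphi-\mathbb E\varphi|+2\varepsilon\,\mathbb E(|Z|-K)^+ .$$
The inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives $\mathbb Ee^{\pm Z}\le e$. Thus $\mathbb E(|Z|-K)^+\le2e^{1-K}\le2/m$. By Jensen's inequality, $\mathbb E|\varphi-\mathbb E\varphi|\le\mathbb E|Y_t|$. Maximizing over $z$ yields
$$q\|d_t\|_{(q)}\le K\,\mathbb E\big[|Y_t|\mid X_{t-1}\big]+K\varepsilon/m. \tag{16}$$

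The vector $g'-w$ equals $\frac1m\sum_td_t$, up to an estimation error of expected $\ell_1$ norm at most $n\zeta$. Combining (14)–(16) proves the first assertion. If $m=1$, the last sum in (14) is empty.

For the second assertion, note that $B_{Km}$ is the union of $K$ independent copies of $B_m$. By (13) and Markov's inequality, each copy makes the gain of $i$ at most $2g'(i)$ with probability at least $1/2$. By submodularity one successful copy suffices. A union bound over $i$ completes the proof. □

We apply Algorithm 3 with the parameters
$$L=\frac{K^2n}k,\quad\theta=\frac1{K^4L},\quad\rho=\frac{K^5\varepsilon}\theta=\frac{K^{11}\varepsilon n}k,\quad N=\lceil K^{10}L\rceil,\quad q_j=\frac\theta{2^j},\quad\tau_j=\rho^2q_j .$$
Let $J\ge0$ be the least integer with $\tau_J\le1/(Kk)$. If $\rho\le1$, then $2^J\le2Kn$, and so $J+1\le K$.

---

**Algorithm 4** Estimating all gains from few exact values

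**Input:** Set $S$ and vector $y\in[0,1]^G$
**Output:** Vector $u\ge0$

1. Set $X:=S$, $C:=G$ and $u:=0$.
2. **For** $j=0,\dots,J$:
   - Run Algorithm 3 on $(X,C,q_j,2^j,N)$ to obtain $w$ and $X'$. Set $X:=X'$.
   - For each $i\in C$ with $w(i)\ge\tau_j$, set $u(i):=w(i)$ and remove $i$ from $C$.
3. If $\langle y,u\rangle>1$, set $u:=0$. **Return** $u$.

---

**Lemma 6** *Assume (12) and $\rho\le1$. Algorithm 4 makes $K^{O(1)}\varepsilon^2n^2/k$ exact value queries. As the subroutine of Algorithm 2 with $\lambda_0=(\delta k/n)\mathbf 1$ and $M=1$, it satisfies (1) in every iteration.*

*Proof* If $J=0$, no exact query is made. Otherwise $2^J<2Kk\rho^2\theta$, and the number of queries is at most $4N2^J=K^{O(1)}\varepsilon^2n^2/k$.

The input set $S$ is drawn from $R(\lambda)$ for some $\lambda\ge\lambda_0$. Since the derivatives in (5) are non-increasing,
$$\mathbb E\sum_if_S(i)\le\sum_i\partial_i\bar f(\lambda_0)\le\frac n{\delta k}\bar f(\lambda_0)\le\frac n{\delta k}.$$
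Hence $\sum_if_S(i)\le L$, except with probability at most $1/K$. Fix such a set $S$.

Call round $j$ *good* if $\|w-g'\|_{(q_j)}\le\rho/K^2$ and $f_{X'}(i)\le2g'(i)$ for all $i\in C$. Suppose that round $j$ is good. On the elements that remain in $C$, we have $g'\le\min\{g',\tau_j\}+|w-g'|$. Moreover, $\|\min\{g',\tau_j\}\|_2\le\sqrt{\tau_jL}$ by (13). So the vector $g$ of the next round satisfies
$$\|g\|_{(q_{j+1})}\le2\sqrt2\,\big(\rho\sqrt L+\rho/K^2\big)\le6\rho\sqrt L .$$
By Lemma 5, the expected error of that round is at most
$$8K\varepsilon/\theta+24K\rho\sqrt{L/N}\le32\rho/K^4 .$$
This bound also holds in round $0$, where $m=1$. By Markov's inequality and $n2^{-K}\le K^{-2}$, all rounds are good except with probability at most $33/K$.

Let $X^*$ be the final set $X$. A given round adds a given element with probability at most $(K+2)\theta$. Thus $\mathbb Ef_S(X^*)\le K(K+2)\theta L\le2/K^2$, and $f_S(X^*)\le1/K$ except with probability at most $2/K$. The total probability of all the failures so far is at most $36/K$. Assume that none occurs.

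In round $j$ we can write $w-g'=a+b$ with $\|a\|_2^2\le\tau_j/K^4$ and $\|b\|_1\le1/K^2$. Using $(|s|-\beta)^+\le s^2/(4\beta)$ with $\beta=\tau_j/K$, we obtain a vector $r\ge0$ such that
$$|w(i)-g'(i)|\le\tau_j/K+r(i),\qquad\sum_ir(i)\le2/K^2 .$$
From now on, take $g'(i)$ and $r(i)$ from the last round in which $i$ took part. Then $r(G)\le2/K$. Before Step 3, we have
$$|u(i)-g'(i)|\le u(i)/K+r(i)\ \text{ if $i$ was removed},\qquad g'(i)\le2\tau_J+r(i)\ \text{ otherwise}. \tag{17}$$
Since $g'(i)\le f_S(i)$, it follows that
$$\langle y,u\rangle\le\frac{D_S(y)+2/K}{1-1/K}\le(1+\delta)D_S(y)+\frac3K .$$

To bound the gap, let $B^*$ be the union of one fresh copy of $B_m$ from each round. By (13) and (17), every $A$ with $|A|\le k$ satisfies
$$\begin{aligned}f_S(A)&\le\mathbb E_{B^*}\Big[f_S(X^*\cup B^*)+\sum_{i\in A}f_{X^*\cup B^*}(i)\Big]\\&\le\frac1K+K\theta L+g'(A)\le\Big(1+\frac1K\Big)u(A)+\frac6K .\end{aligned}$$
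As $(1-\delta)(1+1/K)\le1$, we get $\operatorname{gap}_S(u)\le6/K$.

The zero vector has loss at most $1$. So Step 3 never increases the loss, and it makes the loss at most $2$ in every outcome. Including the failure events, we conclude that
$$\mathbb E\operatorname{loss}_{S,y}(u)\le(1+\delta)\mathbb ED_S(y)+\frac9K+\frac{72}K\le(1+\delta)\mathbb ED_S(y)+\delta. \qquad\square$$

**Theorem 2** *Let $0<\delta\le1/100$. For every fixed $\varepsilon$-multiplicative noise version $F$ of $f$, a randomized algorithm returns $S'$ with $|S'|\le k$ such that*
$$\mathbb E[f(S')-c(S')]\ge(1-e^{-1}-25\delta)f(O)-c(O)-\frac{\delta k}nc(G)\qquad\text{whenever }|O|\le k.$$
*It runs in time polynomial in $n$ and $1/\delta$, and makes $(1+\varepsilon^2n^2/k)(\delta^{-1}\log(3n))^{O(1)}$ exact value queries.*

*Proof* We may raise $\varepsilon$ to $1/n$ if necessary. If $\rho>1$, then $\varepsilon n<K^{11}\varepsilon^2n^2/k$, and Theorem 1 gives the result. Assume that $\rho\le1$. Define $O'$, $i^*$ and $M$ as in the proof of Theorem 1, returning $\emptyset$ in the same trivial case, but keep the whole ground set.

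For each $V=2^jM/5$ with $0\le j\le\lceil\log_2(5n)\rceil$, form the functions $\min\{f/V,1\}$ and $\min\{F/V,1\}$ and the cost $c/V$. The first function is normalized, monotone and submodular, and the pair satisfies (12). Run Algorithm 2 on this instance as in Lemma 6. The point $\lambda_T/(1+\delta)$ is a convex combination of feasible sets, and we round it by Lemma 1. Evaluate all the rounded sets and $\{i^*\}$ exactly, and return the most profitable one.

If $f(O')\le M/5$, the claim follows from (10) and (11). Otherwise some $V$ satisfies $f(O')\le V\le2f(O')$. Concavity along rays gives $\bar f(\lambda_T/(1+\delta))\ge\bar f(\lambda_T)/(1+\delta)$. By Lemmas 4 and 6, the set obtained for this $V$ has expected profit at least
$$\frac1{1+\delta}\Big[(1-e^{-1}-5\delta)f(O')-c(O')-4\delta V-\frac{\delta k}nc(G)\Big].$$
The claim follows from $V\le2f(O')$ and (10). Algorithm 4 is called $O(T\log n)$ times, which gives the query bound. □

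## 5 The lower bounds on the number of exact queries

The lower bounds already hold for $c=0$ and the cardinality constraint. Fix a ratio $\alpha\in(0,1]$ and put
$$a=\alpha/20,\qquad\eta=a^4,\qquad\mu=\min\{\varepsilon k,\varepsilon^2n\}.$$
Let $1\le k\le an$ and $\pi=k/n$. For a hidden set $H\subseteq G$, define $f^H(\emptyset)=0$ and
$$f^H(S)=|S\cap H|+a(|S|+k)\qquad(S\ne\emptyset).$$
This is a weighted coverage function, so it is monotone and submodular. We consider algorithms that always make at most $Q$ noisy queries and $m$ exact queries, and that achieve expected ratio $\alpha$ on every instance.

**Lemma 7** *Suppose that $\ln(Q+2)\le\eta\mu$. If the exact queries are marginal queries, then $m>\eta\varepsilon n$. If they are value queries, then $m>\eta\mu/\ln(n+1)$.*

*Proof* Let $H$ contain each element independently with probability $\pi$. The expected optimum is at least
$$\mathbb E\min\{|H|,k\}=k-\tfrac12\mathbb E\big||H|-k\big|\ge k/2 .$$
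Call $S$ *typical* if $\big||S\cap H|-\pi|S|\big|\le\varepsilon a(|S|+k)$. Put $F^0(\emptyset)=0$ and $F^0(S)=\pi|S|+a(|S|+k)$ for $S\neq\emptyset$. Define $F=F^0$ on typical sets and $F=f^H$ on all other sets. Then $F$ is an $\varepsilon$-multiplicative noise version of $f^H$.

A feasible set has value at most $2k$, and a typical feasible set has value at most $5ak$. If the output is typical with probability at least $1-2a$, its expected value is at most $9ak<\alpha k/2$, which is a contradiction. We show that this happens when $m$ is too small.

Fix $S'\subseteq S$ and put $t=\varepsilon a(|S|+k)/2$. Bernstein's inequality and $(|S|+k)^2\ge4|S|k$ give
$$\Pr\Big[\big||S'\cap H|-\pi|S'|\big|>t\Big]\le2\exp\Big(-\frac{t^2}{2\pi|S|+2t/3}\Big)\le2e^{-a^2\mu/4}. \tag{18}$$
The hypothesis implies $\mu\ge(\ln2)/\eta$. Therefore,
$$e^{2\eta\mu}\cdot2e^{-a^2\mu/4}\le2e^{-a^2\mu/8}\le2^{1-1/(8a^2)}\le a. \tag{19}$$

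Fix the coins of the algorithm. Consider an ideal run in which noisy queries are answered by $F^0$ and exact queries by $f^H$. If this run attempts to exceed a query budget, stop it and output $\emptyset$. Whenever all its noisy queries are typical, it coincides with the real run.

Suppose that the exact queries are marginal queries and $m\le\eta\varepsilon n$. A query about $i$ reveals at most whether $i\in H$. The expected number of elements revealed to lie in $H$ is at most $\pi m\le\eta\varepsilon k$. So this number is at most $\varepsilon ak/2$, except with probability at most $a$. In that case the revealed elements contribute at most $\varepsilon ak/2$ to the deviation of any set.

At the time of each noisy query, and at the time of the output, the unrevealed elements still belong to $H$ independently with probability $\pi$. Apply (18) to the unrevealed part of each of these at most $Q+1$ sets. By (19), all of them are typical with probability at least $1-2a$.

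Suppose instead that the exact queries are value queries and $m\le\eta\mu/\ln(n+1)$. Each exact query has at most $n+1$ possible answers. Over all choices of $H$, the ideal runs therefore use at most $(Q+1)(n+1)^m\le e^{2\eta\mu}$ sets as noisy queries or outputs. By (18) and (19), all of them are typical with probability at least $1-a$. □

The last lemma shows that randomization is essential in Theorems 1 and 2.

**Lemma 8** *If the algorithm is deterministic, uses exact value queries, and satisfies $\ln((Q+1)(n+1))\le\eta\varepsilon^2k$, then $m\ge17ak/\ln(n+1)$.*

*Proof* For each $H$ of size $k$, we define $F$ while running the algorithm on $f^H$. Repeated queries receive their earlier answers, and $F(\emptyset)=0$. We maintain a vector $v\in\mathbb R^G$, initially zero.

On a new noisy query $S\neq\emptyset$, answer $v(S)+a(|S|+k)$ if
$$\big|v(S)-|S\cap H|\big|\le\varepsilon a(|S|+k).$$
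Otherwise make a *correction*: answer $f^H(S)$, and project $v$ orthogonally onto the hyperplane $v(S)=|S\cap H|$. Set $F=f^H$ on all sets that are never queried. This is a fixed $\varepsilon$-multiplicative noise version of $f^H$, and the deterministic algorithm reproduces the run on it.

The hyperplane contains $\mathbf 1_H$. So each correction decreases $\|v-\mathbf 1_H\|_2^2$ by at least
$$\varepsilon^2a^2(|S|+k)^2/|S|\ge4\varepsilon^2a^2k .$$
This squared distance is initially $k$, so there are at most $R=1/(4\varepsilon^2a^2)$ corrections. The run is determined by the exact answers together with the positions and answers of the corrections. Hence the number of different outputs is at most
$$(n+1)^m\big((Q+1)(n+1)\big)^R\le(n+1)^me^{ak}.$$

An output $S$ with ratio $\alpha$ must satisfy $|S\cap H|\ge j:=\lceil18ak\rceil$. For a fixed feasible $S$, the fraction of sets $H$ with this property is at most
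$$\binom kj\pi^j\le(e/18)^j\le e^{-18ak}.$$
Every $H$ must be served by some output. Thus $(n+1)^me^{ak}\ge e^{18ak}$. □

Lemmas 7 and 8 give the following theorem.

**Theorem 3** *Fix $\alpha\in(0,1]$ and let $k\le\alpha n/20$. Consider an algorithm that makes polynomially many noisy queries and achieves expected ratio $\alpha$ under the cardinality constraint $k$, for $c=0$ and all weighted coverage functions.*

1. *If $\mu=\min\{\varepsilon k,\varepsilon^2n\}=\omega(\log n)$, it needs $\Omega(\varepsilon n)$ exact queries in the marginal model, and $\Omega(\mu/\log n)$ in the value model.*
2. *If it is deterministic and $\varepsilon^2k=\omega(\log n)$, it needs $\Omega(k/\log n)$ exact queries in either model.*

## 6 Conclusions

We studied how many exact evaluations remain necessary for maximizing $f-c$ when a fixed $\varepsilon$-multiplicative noise version of $f$ can be queried polynomially often. Fix $\delta>0$. For every matroid, Algorithms 1 and 2 give the expected ratio $(1-e^{-1}-\delta,1)$ with $O((1+\varepsilon n)\log n)$ exact marginals. This is optimal up to one logarithmic factor for all $k$ and $\varepsilon$ covered by Theorem 3(1). For the cardinality constraint, Algorithms 2–4 use $\tilde O(1+\varepsilon^2n^2/k)$ exact values and lose an additional $\delta k\,c(G)/n$. This is optimal up to logarithmic factors when $k$ is a small constant fraction of $n$ and $\varepsilon^2n=\omega(\log n)$. In that range, $F$ saves a deterministic algorithm at most a logarithmic factor.

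Two questions remain open. For general matroids and $\varepsilon^2n=\omega(\log n)$, our bounds place the number of exact *values* between $\tilde\Omega(\varepsilon^2n)$ and $\tilde O(\varepsilon n)$, and we have not closed this gap. Also, our algorithms make a large polynomial number of noisy queries, and we do not know whether a nearly linear number suffices.
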